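# Enumerating Dominant Sets with a Cube-Root Number of New Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlapping clusters can be enumerated by enlarging a game so that the evolutionarily stable strategies (ESSs) already found lose their stability while the others keep it. The construction of Torsello, Rota Bulò and Pelillo does this for symmetric affinities, with one new strategy per extracted cluster. We show that any $m$ ESSs of any real $n\times n$ matrix can be removed with
$$O\Big(n\log 2n+\big(mn^2/\log(2+m/n)\big)^{1/3}\Big)$$
new strategies. The removed equilibria become unstable under the replicator dynamics, and no stable rest point uses a new strategy. The bound is optimal up to a constant factor for $n\log^4 n\le m\le 2^{n/8}$, even for nonnegative symmetric affinities. The result concerns the number of strategies only, and the new payoffs may be very large.

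## 1 Introduction

A pairwise clustering method that allows overlaps cannot delete the objects of a group once the group is found, because other groups may need them. In the dominant set framework [14], groups correspond to stable equilibria of a game, so one can delete the equilibrium instead and keep the objects.

Torsello, Rota Bulò and Pelillo [16, Theorem 1] do this by adding one row and one column to a symmetric affinity matrix for each extracted ESS. They treat maximal cliques in the same way in [15], and a related use of additional strategies appears in Broom's work on patterns of ESSs [7]. Since a game can have exponentially many ESSs, the added strategies may soon outnumber the objects. We know of no earlier general construction whose size is sublinear in the number $m$ of extracted groups.

In this paper we show that, up to factors polynomial in the number $n$ of objects, the right size is $m^{1/3}$. For $n\log^4 n\le m\le 2^{n/8}$ we determine it up to a constant factor. The idea is to let each new strategy imitate an old one, so that it ties with an equilibrium whenever the old one does. The second-order stability condition is then made to look up the equilibrium in a table stored in the new payoffs. Symmetry of the affinities is not needed.

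Several tools are borrowed. The link between ESSs and copositivity is classical [4]. Encoding binary variables by quadratic constraints follows Burer [8], and ordering the constraints so that each is nonnegative on the zeros of the previous ones is due to Arima, Kim and Kojima [1]. Storing many records in one coefficient is the bit extraction technique of neural network theory [2, 17]. The lower bound uses sign-pattern counting [10, 18].

## 2 The dominant set framework

Let $V=\{1,\dots,n\}$, let $A$ be a real $n\times n$ matrix, and let $\Delta_n$ be the standard simplex. We write $\sigma(x)$ for the support of $x$ and $x'$ for its transpose. Logarithms are to base 2, and all implied constants are absolute.

A point $x\in\Delta_n$ is a *Nash equilibrium* if $(Ax)_i\le x'Ax$ for all $i$. Its *best replies* are then the $z\in\Delta_n$ supported in
$$I(x)=\{i:(Ax)_i=x'Ax\}.$$
It is an *ESS* if, in addition, $z'Az<x'Az$ for every best reply $z\ne x$. The set of ESSs is denoted by $E(A)$. The *replicator dynamics* is $\dot x_i=x_i((Ax)_i-x'Ax)$.

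We use the following standard facts [11]. Every ESS is asymptotically stable, and every Lyapunov stable rest point is a Nash equilibrium. For symmetric $A$, the ESSs, the asymptotically stable points and the strict local maximizers of $x'Ax$ on $\Delta_n$ coincide. For affinity matrices, under a nondegeneracy condition, their supports are the dominant sets [14].

We also need an observation of Bishop and Cannings [3]:
$$x,z\in E(A),\ z\neq x\quad\Longrightarrow\quad \sigma(z)\not\subseteq I(x).\tag{1}$$
Indeed, otherwise $z'Az<x'Az$, and $z$ would not be a Nash equilibrium.

## 3 Enumerating dominant sets

An *extension* of $A$ with $k$ new strategies is a real matrix $B$ of order $n+k$ whose leading block is $A$. For $x\in\Delta_n$, let $\bar x$ be $x$ padded with zeros. Given $\Sigma\subseteq E(A)$, we say that $B$ *removes* $\Sigma$ if, for all $x\in\Delta_n$,
$$\bar x\in E(B)\iff x\in E(A)\setminus\Sigma .$$
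This is the conclusion stated in [16, Theorem 1], for symmetric $A$ and $k=|\Sigma|$. It places no restriction on equilibria that use new strategies. We say that $B$ removes $\Sigma$ *cleanly* if, in addition, under the replicator dynamics of $B$:

- **(a)** $\bar x$ is Lyapunov unstable for every $x\in\Sigma$;
- **(b)** every Lyapunov stable rest point vanishes on the new strategies.

In that case $E(B)=\{\bar x:x\in E(A)\setminus\Sigma\}$. Put
$$\varphi(n,m)=\left(\frac{mn^2}{\log(2+m/n)}\right)^{1/3}.$$

**Theorem 1.** *There is a constant $C$ with the following property. For every real $n\times n$ matrix $A$ and every set $\Sigma$ of at most $m$ ESSs of $A$, some extension with at most*
$$\min\{3m,\ C(n\log 2n+\varphi(n,m))\}$$
*new strategies removes $\Sigma$ cleanly.*

**Theorem 2.** *There is a constant $c>0$ with the following property. For $n\ge4$ and $1\le m\le2^{n/8}$, there are a nonnegative symmetric $n\times n$ matrix $A$ and a set $\Sigma$ of at most $m$ of its ESSs such that every extension removing $\Sigma$, cleanly or not, has at least $c\min\{m,\varphi(n,m)\}$ new strategies.*

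Thus, within the range of Theorem 2, the worst-case number of new strategies is $\Theta(m)$ for $m\le n$ and $\Theta(\varphi(n,m))$ for $m\ge n\log^4n$. Between these ranges the bounds differ by a factor $O(\log n)$.

The extension is built from $A$ and $\Sigma$ alone, with no knowledge of the remaining ESSs. For symmetric $A$, its asymptotically stable points are exactly the padded ESSs not yet extracted. It can therefore take the place of the extension in the enumeration scheme of [16], provided it is rebuilt after each extraction.

## 4 Constructing the extension

Let $\mathcal H=\{\sigma(x):x\in\Sigma\}$, which we may assume nonempty. Call a subset of $V$ *free* if it contains no member of $\mathcal H$. By (1), $I(x)$ is free for every $x\in E(A)\setminus\Sigma$.

### 4.1 From a quadratic form to a game

Give each coordinate $p$ of $\mathbb R^k$ an *anchor* $c_p\in\Delta_n$. A set $I\subseteq V$ *carries* $y\in\mathbb R^k_+$ if $\sigma(c_p)\subseteq I$ whenever $y_p>0$. A symmetric matrix $Q$ *detects* $\mathcal H$ if

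- every $S\in\mathcal H$ carries some $y$ with $y'Qy>0$, and
- $y'Qy<0$ for every nonzero $y$ carried by a free set.

**Lemma 1.** *If a matrix of order $k$ detects $\mathcal H$, then an extension with $3k$ new strategies removes $\Sigma$ cleanly.*

*Proof.* By compactness, we can scale $Q$ so that $y'Qy+\|y\|_2^2<0$ for every nonzero $y$ carried by a free set. Consider the rock–paper–scissors matrix
$$R=\begin{pmatrix}1&-5&4\\4&1&-5\\-5&4&1\end{pmatrix}.$$
Its rows and columns sum to zero, and $w'Rw=\frac12\sum_{i<j}(w_i-w_j)^2$. For $w\ge0$ this is at most $(\sum_i w_i)^2$.

The only Nash equilibrium of $R$ is uniform. Indeed, an interior equilibrium has $Rw=0$, hence $w'Rw=0$. If $w_3=0$, then $(Rw)_2>(Rw)_1$, which forces $w=(0,1,0)'$, and this is not an equilibrium. The other boundary cases follow by cyclic symmetry.

Introduce three new strategies $(p,1),(p,2),(p,3)$ for each $p$. Write a vector of the extended game as $z=(u,z_1,\dots,z_k)$, with $u\in\mathbb R^n$ and $z_p\in\mathbb R^3$. Let $y_p$ be the sum of the entries of $z_p$, and let $Pz=u+\sum_py_pc_p$. Define $B$ by
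$$(Bz)_i=(APz)_i,\qquad (Bz)_{p,\tau}=c_p'APz+(Qy)_p+(Rz_p)_\tau .$$
This is an extension of $A$.

*Retained ESSs.* Let $x\in E(A)\setminus\Sigma$. Strategy $(p,\tau)$ earns $c_p'Ax\le x'Ax$ against $\bar x$, so $\bar x$ is a Nash equilibrium. If $z$ is a best reply to $\bar x$, then $Pz$ is a best reply to $x$, and the free set $I(x)$ carries $y$. We have
$$z'Bz-\bar x'Bz=\big[(Pz)'APz-x'APz\big]+\Big[y'Qy+\sum_pz_p'Rz_p\Big].$$
Both brackets are nonpositive. The first vanishes only if $Pz=x$, and the second only if $y=0$. Hence $\bar x\in E(B)$.

*Property (a).* Let $x\in\Sigma$ and $S=\sigma(x)$. Let $y^*$ maximize $y'Qy$ over the probability vectors carried by $S$. Write $\omega>0$ for the maximum and $T=\sigma(y^*)$. First-order optimality gives $(Qy^*)_p=\omega$ for $p\in T$.

Consider the states with support $S\cup(T\times\{1,2,3\})$ whose three entries in each $z_p$ are equal. They form an invariant set with $\bar x$ in its closure. On this set, the function
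$$H=\sum_{p\in T}y^*_p\Big(\ln y_p-\sum_{i\in S}(c_p)_i\ln u_i\Big)$$
satisfies
$$\dot H=(y^*)'Qy=\omega\sum_py_p>0.$$
Fix a neighbourhood of $\bar x$ on which $u_i\ge\gamma>0$ for all $i\in S$. There $\gamma e^H\le\sum_py_p\le1$. An orbit in the invariant set that stayed in this neighbourhood would have $H$ bounded above and $\dot H\ge\omega\gamma e^{H(0)}$, which is impossible. So $\bar x$ is unstable, and in particular it is not an ESS.

Finally, $\bar x\in E(B)$ implies $x\in E(A)$ by restriction. Therefore $B$ removes $\Sigma$.

*Property (b).* Suppose that a stable rest point has $y_p>0$. Since it is a Nash equilibrium of $B$, the vector $w=z_p/y_p$ is a Nash equilibrium of $R$, and so is uniform. Along nearby orbits,
$$\dot w_\tau=y_pw_\tau\big((Rw)_\tau-w'Rw\big),\qquad \frac{d}{dt}\ln(w_1w_2w_3)=-3y_p\,w'Rw .$$
Start arbitrarily close to the rest point, with $w$ nonuniform. The product $w_1w_2w_3$ decreases, so $w$ stays away from the uniform vector and $w'Rw$ is bounded away from zero. By stability, $y_p$ and $w_1w_2w_3$ are also bounded away from zero. This contradicts the last equation. ∎

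Taking the members of $\Sigma$ as anchors and $Q$ as the identity gives the bound $3m$, because a free set then carries only the zero vector. From now on the anchors are pure strategies, identified with elements of $V$.

### 4.2 From constraints to a quadratic form

A *system* consists of $k$ nonnegative anchored variables and a sequence $q_1,\dots,q_N$ of polynomials of degree at most two. With
$$Z_0=\mathbb R_+^k,\qquad Z_t=\{y\in Z_{t-1}:q_t(y)=0\},$$
we require that $q_t\ge0$ on $Z_{t-1}$ for every $t$. The *solutions* are the points of $Z_N$. The system *recognizes* $\mathcal H$ if every member of $\mathcal H$ carries a solution and no free set does.

The next proof iterates a familiar penalty argument (cf. [9]).

**Lemma 2.** *If a system with $k$ variables recognizes $\mathcal H$, then a matrix of order $k+n$ detects $\mathcal H$.*

*Proof.* Add $n$ variables that occur in no constraint, one anchored at each element of $V$. Using them, choose for each $S\in\mathcal H$ a solution carried by $S$, in such a way that all these solutions have the same coordinate sum $M>0$. Let $X$ be the compact set of nonnegative vectors that have sum $M$ and are carried by a free set.

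Put $f_N=-1$. This function is positive on $X\cap Z_N$, because that set is empty. Suppose that $f_t>0$ on $X\cap Z_t$. Then $q_t$ is positive on the compact set $\{y\in X\cap Z_{t-1}:f_t(y)\le0\}$, and it is nonnegative on $Z_{t-1}$. Hence $f_{t-1}=f_t+\gamma_tq_t$ is positive on $X\cap Z_{t-1}$ when $\gamma_t$ is large enough.

The resulting $f_0$ is positive on $X$ and equals $-1$ at all solutions. Homogenize $-f_0$ to a quadratic form, using $\sum_py_p/M$ in place of $1$. Its symmetric matrix detects $\mathcal H$. ∎

### 4.3 Storing the supports

Fix an integer $r\ge2$, and put $\ell=\lceil\log r\rceil$ and $K=r^2\ell$. A *page* of scale $s$, where $s$ is a positive integer, is a family of at most $K$ subsets of $V$ with sizes in $[s,2s)$. For numbers $\lambda_j$ indexed by $V$, write $\lambda(J)=\sum_{j\in J}\lambda_j$.

**Lemma 3.** *For every page $\mathcal P$ of scale $s$, there are nonnegative integers $\lambda_j,\theta_j$ $(j\in V)$ and a distribution of the members of $\mathcal P$ into bins $(j,b)\in V\times\{1,\dots,r\}$ such that:*

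1. *Every $S\in\mathcal P$ has $\lambda(S)\ge1$ and $\theta(S)<2^{65rs}$.*
2. *If $S\in\mathcal P$, $J\subseteq V$, $\lambda(J)=\lambda(S)$ and $\theta(J)\equiv\theta(S)\pmod{2^{8\lambda(S)}}$, then $J\supseteq S$.*
3. *Every set in bin $(j,b)$ contains $j$, and the weights $\lambda(S)$ in each bin sum to at most $48rs$.*

*Proof.* Let $U$ be the union of the page, and put $\lambda_j=\theta_j=0$ outside $U$. For $j\in U$, let $d_j$ be the number of members containing $j$, and put
$$\lambda_j=1+\lceil\log(K/d_j)\rceil .$$
Then $1\le\lambda_j\le1+3\ell\le4r$, so $s\le\lambda(S)\le8rs$ for $S\in\mathcal P$. Also $\sum_{j\in U}2^{-\lambda_j}\le\sum_jd_j/(2K)\le s$. Hence, for every real $L\ge s$,
$$\#\{J\subseteq U:\lambda(J)\le L\}\le2^L\prod_{j\in U}(1+2^{-\lambda_j})\le2^Le^s\le8^L.\tag{2}$$

Choose the $\theta_j$, $j\in U$, independently and uniformly in $\{0,\dots,2^{64rs}-1\}$. This gives (1) of the lemma. If $S\in\mathcal P$ and $J\subseteq U$ are distinct and both have weight $L$, the congruence in item 2 has probability $2^{-8L}$. By (2), the probability that it holds for some such pair is at most
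$$\sum_{L\ge s}8^{2L}2^{-8L}\le\tfrac13 .$$
Fix a choice for which it holds for no such pair. Applying this to $J\cap U$ proves item 2.

For item 3, we first split each weight $\lambda(S)$ fractionally among the elements of $S$. If there are members with $\lambda(S)\le\ell/3$, then by (2) there are at most $2^\ell\le2r$ of them. Their total weight is at most $r^2$, and we split it arbitrarily.

For the other members, note that $\lambda_j^2\le5K/d_j$, because $(1+t)^2\le5\cdot2^{t-1}$ for integers $t\ge0$. By Cauchy–Schwarz,
$$\lambda(S)\le\frac{10sK}{\lambda(S)}\sum_{j\in S}\frac1{d_j}\le\sum_{j\in S}\frac{30sr^2}{d_j}.$$
So we can split $\lambda(S)$ with $j$ receiving at most $30sr^2/d_j$. Each element then receives at most $31sr^2$ in total.

Now round as in Lenstra, Shmoys and Tardos [13]. Consider the bipartite graph of the pairs $(S,j)$ with a positive share. Alternately raising and lowering the shares around a cycle preserves all totals, so we may assume that this graph is a forest. Root each tree at an element. Assign a set with no children to its parent, which already holds its whole weight, and assign any other set to one of its children. Each element gains at most one set beyond its fractional load, so its load is at most $31sr^2+8rs\le39sr^2$.

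Finally, put the sets assigned to $j$, one at a time, into the lightest of its $r$ bins. No bin exceeds $39sr+8rs\le48rs$. ∎

We record a bin with members $S_1,\dots,S_t$ in two integers. Put $o_1=0$ and $o_{i+1}=o_i+8\lambda(S_i)$, so that $o_{t+1}\le384rs$. Let
$$W=\sum_{i=1}^t2^{o_i}\big(\theta(S_i)\bmod2^{8\lambda(S_i)}\big),\qquad \widehat W=\sum_{i=1}^{t+1}2^{o_i}.$$
A set $J$ *passes* the bin if $D=8\lambda(J)\ge1$ and, for some integer $o\ge0$,
$$\lfloor \widehat W/2^o\rfloor\equiv1+2^D\pmod{2^{D+1}},\qquad \lfloor W/2^o\rfloor\equiv\theta(J)\pmod{2^D}.\tag{3}$$
Each $S_i$ passes, with $o=o_i$. Conversely, the first congruence says that $o$ and $o+D$ are consecutive positions of ones in $\widehat W$. Thus $o=o_i$ and $\lambda(J)=\lambda(S_i)$ for some $i$. The second congruence and item 2 of Lemma 3 then give $J\supseteq S_i$.

### 4.4 Reading the table

**Lemma 4.** *If $r\ge\max\{2,\log2n\}$ and $|\mathcal H|\le nr^3\ell$, then a system with $O(nr)$ variables recognizes $\mathcal H$.*

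*Proof.* Classify the members $S$ of $\mathcal H$ by their least element and by $\lfloor\log|S|\rfloor$. There are at most $n\log2n\le nr$ classes. Cut each class into pages, all but at most one of which have exactly $K$ members. This gives at most $2nr$ pages, and we apply Lemma 3 to each.

We build a system whose solutions specify a set $J$, a page, and a bin of that page which $J$ passes. Along the way we describe an *intended solution* for each $S\in\mathcal H$. It has $J=S$, selects the page and bin of $S$, and is carried by $S$.

Linear equations are imposed by squaring them. We may also require a product of two affine expressions to vanish once both are known to be nonnegative. A *global variable* is a sum of $n$ variables, one anchored at each element. It can take any nonnegative value in a vector carried by a nonempty set.

*Step 1: the set $J$.* For this step, number the elements $0,\dots,n-1$. For $i\ne j$, let $l(i,j)$ be the highest binary position in which they differ. Introduce $\chi_j$, anchored at $j$, and $g_{i,l}$, anchored at $i$, for $0\le l<\lceil\log n\rceil$. Impose first
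$$\chi_j+\sum_{i\ne j}g_{i,l(i,j)}=1\qquad(j\in V),$$
and then $\chi_j(1-\chi_j)=0$. Thus $\chi$ is the indicator of a set $J$.

For the intended solution, partition the complement of $S$ in $\{0,\dots,2^{\lceil\log n\rceil}-1\}$ into maximal dyadic intervals. For each such interval, of length $2^l$ say, the sibling interval contains some $i\in S$. Choose one and set $g_{i,l}=1$. All other $g$-variables are zero. The elements $j$ with $l(i,j)=l$ are precisely those in the interval, so the equations hold with $J=S$.

*Step 2: the page and the bin.* Introduce $u_{\mathcal P}$ for each page, anchored at the least element common to its members by construction. Introduce $v_{j,b}$ for each bin label, anchored at $j$. In each of these two families, require the sum to be $1$ and all products of distinct variables to vanish. This selects one page and one bin label. The intended choices are anchored in $S$, by item 3 of Lemma 3.

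*Step 3: table entries.* Let $\xi$ be a variable already forced into $\{0,1\}$, and let $t_{\mathcal P}\ge0$ be constants. Introduce $X$ with the anchor of $\xi$. Impose $(1-\xi)X=0$, followed by
$$X^2-2X\sum_{\mathcal P}t_{\mathcal P}u_{\mathcal P}+\xi\sum_{\mathcal P}t_{\mathcal P}^2u_{\mathcal P}=0.$$
On the zeros of the preceding constraints, the left side equals $(X-\xi t_{\mathcal P})^2$ for the selected page $\mathcal P$. The constraint is therefore allowed, and it forces $X=\xi t_{\mathcal P}$. In particular, $X$ vanishes whenever $\xi$ does.

Apply this twice to each $\chi_j$ and twice to each $v_{j,b}$, and take sums. We obtain linear expressions equal to $\lambda(J)$ and $\theta(J)$ for the selected page, and to $W$ and $\widehat W$ for the selected bin.

*Step 4: integers.* A *global bit* $\xi$ is given by two global variables with $\xi+\tilde\xi=1$ and $\xi\tilde\xi=0$. A *local bit* at $j$ is given by two variables anchored at $j$, with $\xi+\tilde\xi=\chi_j$ and $\xi\tilde\xi=0$. Put $h=400r$. A *short integer* is a sum $\sum_{i=0}^{h-1}2^i\xi_i$ of bits that are all global or all local at one element.

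Given a nonnegative affine expression $X$ and a bit $\xi$, introduce $X_0,X_1$ and impose
$$X=X_0+X_1,\qquad \xi X_0=0,\qquad(1-\xi)X_1=0.$$
Then $X_0+2^{2^i}X_1=2^{2^i\xi}X$. Repeating this for the bits of a short integer $e$ produces a linear expression equal to $2^eX$. With global auxiliary variables this costs $O(nr)$ variables. If $e$ and $X$ are short integers local at $j$, we anchor the auxiliary variables at $j$ instead. The cost is then $O(r)$, and all these variables vanish when $j\notin J$.

A *long integer* is a sum
$$\sum_{j\in V}2^{e_j}f_j,$$
where $e_j,f_j$ are short integers local at $j$. It costs $O(nr)$ variables, and its value is always a nonnegative integer. In the intended solution it can take any integer value in $[0,2^{h|S|})$. To see this, give the elements of $S$ the exponents $0,h,2h,\dots$, and let the $f_j$ be the digits in base $2^h$. These exponents are short because $hn<2^h$.

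*Step 5: the test.* Introduce global short integers $o,D$. Impose $D=8\lambda(J)$ and, with a global slack variable, $D\ge1$. Each congruence in (3) has the form $\lfloor X/2^o\rfloor\equiv Y\pmod{2^e}$. Here $X,Y$ are nonnegative integers available from Steps 3 and 4, and $e$ is $D$ or $D+1$. Impose
$$X+2^{o+e}N_1=2^oY+2^{o+e}N_2+\rho,\qquad\rho+\tilde\rho=2^o-1,$$
with long integers $N_1,N_2$ and global variables $\rho,\tilde\rho$. After a bounded number of the multiplications of Step 4, these equations are linear. They give $0\le\rho<2^o$, and hence imply the congruence.

Conversely, if the congruence holds, the equations can be satisfied with $N_1,N_2\le\max\{X,Y\}$. In the intended solution, whose page has scale $s\le|S|$, we have
$$o,D\le384rs<2^h,\qquad W,\ \widehat W,\ \theta(S),\ 1+2^D<2^{400rs}\le2^{h|S|}.$$
All the required integers can therefore be represented.

Every step uses $O(nr)$ variables, and each $S\in\mathcal H$ carries its intended solution. In any solution, $J$ passes a bin and so contains a member of $\mathcal H$. A set carrying that solution contains $J$, because $\chi_j$ is anchored at $j$. Hence it is not free. ∎

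*Proof of Theorem 1.* The bound $3m$ was obtained after Lemma 1. For the other bound, put $\mu=m/n$ and $L=\log(2+\mu)$, and take
$$r=1+\lceil\log2n\rceil+\lceil C_0(\mu/L)^{1/3}\rceil$$
with $C_0$ a large constant. If $\mu\le1$, then $m\le nr^3\ell$ trivially. If $\mu>1$, then $r\ge(2+\mu)^{1/6}$, so $\ell\ge L/6$ and $r^3\ell\ge C_0^3\mu/6\ge\mu$. In both cases Lemma 4 applies. Lemmas 2 and 1 then give a clean removal with $O(nr)=O(n\log2n+\varphi(n,m))$ new strategies. ∎

## 5 A matching lower bound

We first bound the information that a small game can hold. We then build a game with many blocks, no two of which can share a new strategy.

Let $d\ge2$, and consider a game of order $N\ge2d$ in which $2d$ fixed strategies are labelled $(l,\epsilon)\in\{1,\dots,d\}\times\{0,1\}$. For $\varepsilon\in\{0,1\}^d$, let $x(\varepsilon)$ be uniform on the strategies $(l,\varepsilon_l)$. The game *encodes* the set
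$$F=\{\varepsilon:x(\varepsilon)\text{ is not an ESS}\}.$$

**Lemma 5.** *Games of order $N$ encode at most $2^{O(N^3)}$ different sets.*

*Proof.* We use Warren's bound in the following form [10, 18]: $p\ge v$ polynomials of degree at most $D$ in $v$ real variables have at most $(8eDp/v)^v$ sign patterns, zeros included. It suffices to find $2^{O(N)}$ polynomials of degree at most $N$, in the $N^2$ entries of the payoff matrix $M$, whose signs determine $F$.

Fix $x=x(\varepsilon)$, with support $S$, and fix $i_0\in S$. The signs of $N$ linear forms determine whether $x$ is a Nash equilibrium and, if it is, the set $I=I(x)$. Such an equilibrium is an ESS exactly when $w'Mw<0$ for every nonzero $w$ that has sum zero, is supported in $I$, and is nonnegative outside $S$.

Let $e^j$ be the $j$th unit vector. The cone of these $w$ is the union of the cones generated by the vectors $\pm(e^j-e^{i_0})$, $j\in I\setminus\{i_0\}$, with one sign chosen for each $j$ and the positive sign used outside $S$. Let $\Gamma$ have such generators as its columns, and put $G=\Gamma'(M+M')\Gamma$. We must decide whether $y'Gy\ge0$ for some probability vector $y$.

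This happens exactly when, for some nonempty index set $T$, the linear system
$$G_Ty=\omega\mathbf 1,\qquad\mathbf 1'y=1$$
in $(y,\omega)$ is nonsingular and its solution has $y>0$ and $\omega\ge0$. Here $G_T$ is the principal submatrix on $T$. Sufficiency is clear. For necessity, take a maximizer of $y'Gy$ on the simplex with minimal support $T$. It solves the system. If the system were singular, there would be $w\ne0$ with $\mathbf 1'w=0$ and $G_Tw$ a multiple of $\mathbf 1$. The form would then be constant along $y+tw$, giving a maximizer with smaller support.

By Cramer's rule, the condition for $T$ is determined by the signs of at most $N+2$ determinants, each of degree at most $N$. There are at most $2^d4^N$ choices of $\varepsilon$, of the signs and of $T$, which gives $2^{O(N)}$ polynomials in all. ∎

*Proof of Theorem 2.* Let $d\ge2$ be even, let $g\ge1$ satisfy $2gd\le n$, and put $\eta=1/(2d)$. Take the strategies
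$$(\alpha,l,\epsilon)\in\{1,\dots,g\}\times\{1,\dots,d\}\times\{0,1\},$$
and call $\alpha$ the *block*. The remaining $n-2gd$ strategies have zero rows and columns. The payoff between two triples is

- $1/2$ if they are equal, as in Bomze's regularization of the clique game [5];
- $0$ if they are distinct and have the same $l$;
- $1$ if they differ in both $l$ and $\alpha$;
- $1+\eta$ if they differ in $l$ and have the same $\alpha$.

Let $x(\alpha,\beta,\varepsilon)$ be uniform on the triples $(\alpha,l,\varepsilon_l)$ with $l\le d/2$ and $(\beta,l,\varepsilon_l)$ with $l>d/2$. Against it, every strategy in its support earns
$$v_1=\frac{d-\frac12+(d-1)\eta}{d}\quad\text{if }\alpha=\beta,\qquad v_0=\frac{d-\frac12+(d/2-1)\eta}{d}\quad\text{if }\alpha\ne\beta .$$
Every other strategy earns at most $(d-1)(1+\eta)/d<v_0<v_1$. The submatrix on the support is $\mathbf{1}\mathbf{1}'-\frac12\mathrm{Id}$ plus a symmetric matrix of norm at most $(d-1)\eta<\frac12$. It is negative definite on vectors of sum zero, so all these points are ESSs.

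For a nonempty $F\subseteq\{0,1\}^d$, put
$$\Sigma=\{x(\alpha,\alpha,\varepsilon):1\le\alpha\le g,\ \varepsilon\in F\}.$$
Suppose that $B$ removes $\Sigma$ with $k$ new strategies. Let $X_\alpha$ be the set of new strategies that earn at least $v_1$ against some $x(\alpha,\alpha,\varepsilon)$.

The sets $X_\alpha$ are pairwise disjoint. Indeed, for $\alpha\ne\beta$, exchanging second halves gives
$$x(\alpha,\alpha,\varepsilon)+x(\beta,\beta,\zeta)=x(\alpha,\beta,\tilde\varepsilon)+x(\beta,\alpha,\tilde\zeta)$$
for suitable $\tilde\varepsilon,\tilde\zeta$. Both points on the right remain Nash equilibria of $B$. So the payoffs of any strategy against the two points on the left sum to at most $2v_0<2v_1$.

Any strategy outside block $\alpha$ and outside $X_\alpha$ earns less than $v_1$ against every $x(\alpha,\alpha,\varepsilon)$. Deleting these strategies does not change which of those points are ESSs. Hence the principal submatrix on block $\alpha$ and $X_\alpha$, of order $2d+|X_\alpha|$, encodes $F$. Since $F\ne\emptyset$, we also have $X_\alpha\ne\emptyset$.

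It remains to choose the parameters. Put $\mu=m/n$, and let $\mu_0$ be a large constant. If $\mu\le\mu_0$, take $d=2$, $g=\min\{m,\lfloor n/4\rfloor\}$ and $|F|=1$. Then $|\Sigma|\le m$ and $k\ge g\ge m/(8\mu_0)$.

If $\mu>\mu_0$, take
$$d=4\lceil\log\mu\rceil,\qquad g=\lfloor n/(2d)\rfloor,\qquad f=\lfloor\mu d\rfloor .$$
The hypothesis $m\le2^{n/8}$ gives $2d\le n$, so $g\ge n/(4d)$. Also $gf\le m$ and $f\le\mu^2\le2^{d/2}$. The number of sets $F$ of size $f$ is therefore at least $(2^d/f)^f\ge2^{fd/2}$.

By Lemma 5, one of these sets is encoded by no game of order below $c_1(\mu d^2)^{1/3}$, where $c_1>0$ is a constant. For $\mu_0$ large, this quantity is at least $4d$. With this $F$,
$$k\ge\sum_\alpha|X_\alpha|\ge\frac n{4d}\cdot\frac{c_1}2(\mu d^2)^{1/3}=\frac{c_1}8\,n\,(\mu/d)^{1/3}\ge c\,\varphi(n,m).\qquad∎$$

*Remark.* The ties used in Section 4 cannot be avoided in general. In the game above, take $g=1$ and let $F$ be the set of words of even weight, as in Jeroslow's parity example [12]. Exchanging one differing coordinate turns two distinct even words into two odd words with the same sum. A new strategy that is a strictly better reply to two members of $\Sigma$ is therefore a strictly better reply to a retained ESS. So an extension that removes $\Sigma$ by destroying the Nash property of all its members needs $|\Sigma|=2^{d-1}$ new strategies.

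## 6 Conclusions

We have shown that extracted equilibria can be removed from any matrix game without paying one strategy for each, and without creating stable rest points that use the new strategies. For $n\log^4n\le m\le2^{n/8}$, the worst-case cost is $\Theta\big((mn^2/\log(2+m/n))^{1/3}\big)$ strategies.

The construction relies on exact ties and very large payoffs, so we make no claim about its running time or numerical robustness. Nor do we claim that every orbit converges. It remains open whether the term $n\log2n$ in Theorem 1 can be dropped, which would close the gap for $n<m<n\log^4n$.
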